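\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Sharp bounds of Chv\'{a}tal type for the $F$-statistic with an arbitrary covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_\Sigma$ be the $F$-statistic with $d_1\ge1$ and $d_2\ge3$ degrees of freedom, computed from a centered Gaussian vector with positive definite covariance matrix $\Sigma$. We prove that the infimum over $\Sigma$ of $P(F_\Sigma\le\kappa E[F_\Sigma])$ is $0$ for $0<\kappa\le1$ and $\frac2\pi\arccos\frac1{2\kappa-1}$ for $\kappa>1$. Thus the best upper bound for the ratio of the median to the mean is $(1+\sqrt2)/2$. For independent numerator and denominator with arbitrary dimensions, means and covariances, we determine the infimum for all $\kappa$ at which it is below $1/2$. The best bound for the median over the mean is then $\kappa_0\approx1.075$.
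\end{abstract}

\section{Introduction and main results}

Chv\'{a}tal asked which of the binomial variables $B(n,m/n)$, $m=0,\ldots,n$, is least likely to be at most its expectation. For $n\ge2$ the answer is the one with $m$ nearest to $2n/3$; see \cite{Ja21}, \cite{BPR23} and \cite{Su21}.

Analogous questions about $P(X\le\kappa E[X])$ have since been answered for many families, among them the Gamma distribution (\cite{SHS24}) and, for $\kappa=1$, the Poisson and geometric distributions (\cite{LXH23}). Zhou, Lu and Hu \cite{ZLH24} considered the $F$-distribution. They showed that the infimum over the degrees of freedom is $0$ for $\kappa<1$, equals $1/2$ for $\kappa=1$, and is at least $1/2$ for $\kappa>1$. The results of \cite{HHHL26} on Student's $t$-distribution cover one numerator degree of freedom and all $\kappa$.

The $F$-distribution is the null law of the $F$-statistic when the Gaussian errors are uncorrelated and have equal variances. We ask what is left of the theorem of \cite{ZLH24} without this assumption. Fix integers $d_1\ge1$ and $d_2\ge3$. Let $(U,V)$ be a centered Gaussian vector in $\mathbb R^{d_1}\times\mathbb R^{d_2}$ with positive definite covariance matrix $\Sigma$, and put
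$$
F_\Sigma:=\frac{|U|^2/d_1}{|V|^2/d_2}.
$$
These are the null laws of the $F$-statistic in a linear model with an arbitrary nondegenerate Gaussian error covariance. The choice $\Sigma=I$ gives the $F$-distribution. The mean of $F_\Sigma$ is finite, because the density of $(U,V)$ is bounded by a multiple of a spherical Gaussian density.

Our first result has a closed form, which does not depend on $d_1$ or $d_2$.

\begin{thm}\label{thm-1}
For all integers $d_1\ge1$ and $d_2\ge3$,
$$
\inf_{\Sigma}P\left(F_\Sigma\le\kappa E[F_\Sigma]\right)=
\begin{cases}
0,&\text{if }\ 0<\kappa\le1,\\[1mm]
\dfrac2\pi\arccos\dfrac1{2\kappa-1},&\text{if }\ \kappa>1,
\end{cases}
$$
where $\Sigma$ runs over the positive definite matrices. The infimum is not attained. In particular,
$$
P\left(F_\Sigma\le\frac{1+\sqrt2}{2}\,E[F_\Sigma]\right)>\frac12
$$
for every such $\Sigma$, and no smaller constant has this property.
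\end{thm}

The lower bound extends to general ratios of nonnegative quadratic forms. It also has a companion for the geometric mean, which needs no moment assumption.

\begin{thm}\label{thm-2}
Let $X$ be a centered Gaussian vector in $\mathbb R^n$, possibly degenerate. Let $A,B$ be positive semidefinite matrices with $X^\top AX>0$ and $X^\top BX>0$ a.s., and put $R:=X^\top AX/X^\top BX$. Let $\kappa>1$.

(i) If $E[R]<\infty$, then
$$
P(R>\kappa E[R])\le\frac2\pi\arcsin\frac1{2\kappa-1}.
$$
The inequality is strict if $R$ is unbounded.

(ii) With $G:=\exp E[\log R]$, both $P(R>\kappa G)$ and $P(R<G/\kappa)$ are at most $\frac2\pi\arcsin\frac1{\sqrt\kappa}$.

For each $\kappa>1$, each of these three bounds is attained by some ratio with $n=2$.
\end{thm}

The extremal ratios have dependent numerator and denominator. One might therefore hope that independence restores the bound $1/2$ at $\kappa=1$. It does not, and we can say exactly by how much it fails. Throughout, $W$ is a standard normal variable with distribution function $\Phi$ and density $\phi$. For $s\ge0$, put
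$$
\Psi(s):=P(|W|\le s),\qquad M(s):=\inf_{c>0}E\left[\frac{s^2+c}{W^2+c}\right].
$$
By Lemma \ref{lem-M} below, $M$ is an increasing bijection of $[0,1]$. For $\kappa\ge1$, define $s_\kappa\in(0,1]$ by $M(s_\kappa)=1/\kappa$, and let
$$
\kappa_0:=1/M\big(\Phi^{-1}(3/4)\big)\approx1.075 .
$$

\begin{thm}\label{thm-3}
Let $R=|U|^2/|V|^2$, where $U$ and $V$ run over all independent nondegenerate Gaussian vectors with arbitrary means and covariances and with arbitrary dimensions $d_1\ge1$, $d_2\ge3$. Then
$$
\inf_{U,V}P\left(R\le\kappa E[R]\right)
\begin{cases}
=0,&\text{if }\ 0<\kappa<1,\\
=1-\Psi(s_\kappa),&\text{if }\ 1\le\kappa\le\kappa_0,\\
\ge\frac12,&\text{if }\ \kappa>\kappa_0.
\end{cases}
$$
The same holds if $U$ and $V$ are required to be centered. In particular, the median of $R$ is at most $\kappa_0E[R]$, and $\kappa_0$ is best possible.
\end{thm}

\begin{rem}
(i) The supremum of the median over the mean is $1$ for the $F$-distribution (\cite{ZLH24}). It rises to $\kappa_0\approx1.075$ for independent numerator and denominator, and to $(1+\sqrt2)/2\approx1.207$ for centered vectors with arbitrary covariance. For large $\kappa$, the bound in Theorem \ref{thm-2}(i) is asymptotic to $1/(\pi\kappa)$, so it improves Markov's inequality by the factor $\pi$.

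(ii) The closest earlier results known to us concern a single form. Sz\'{e}kely and Bakirov \cite{SB03} found the infimum of $P(Q\le\kappa E[Q])$ over nonnegative quadratic forms $Q$ in centered Gaussian variables. Kwapie\'{n} \cite{Kw94} proved that the median of a convex function of a Gaussian vector is at most its mean. For ratios there is a large literature on exact formulas and approximations with given matrices; see \cite{Gu53}, \cite{BP08} and the survey \cite{AGMA26}. We have not found the present extremal problems there.

(iii) The reductions to low dimension in Lemmas \ref{lem-rank} and \ref{lem-ball} belong to the localization method of Lov\'{a}sz and Simonovits \cite{LS93}. The idea of diffusing only in directions that preserve a constraint comes from Eldan's stochastic localization \cite{El13}; see also \cite{Kl18} and \cite{KV25}. We give direct proofs by a maximum principle.
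\end{rem}

\section{Proofs}

\subsection{Case of arbitrary covariance}

Let $\mathcal C$ be the space of continuous functions $f$ on $\mathbb R^n\setminus\{0\}$ such that $f(tx)=f(x)$ for all $t\ne0$. These are the continuous functions on the projective space, so $\mathcal C$ is separable in the supremum norm. For $f\in\mathcal C$ and a nonzero positive semidefinite matrix $\Sigma$, put
$$
u_f(\Sigma):=E[f(X)],\qquad X\sim N(0,\Sigma).
$$
Then $u_f(t\Sigma)=u_f(\Sigma)$ for $t>0$. Writing $X$ as $\Sigma^{1/2}$ times a standard Gaussian vector, we see by bounded convergence that $u_f$ is continuous.

We need three lemmas. The first one reduces the problem to the plane.

\begin{lem}\label{lem-rank}
For $f,g\in\mathcal C$ and a nonzero positive semidefinite $\Sigma_0$, there is a positive semidefinite $\Sigma$ of rank one or two such that
$$
u_f(\Sigma)=u_f(\Sigma_0),\qquad u_g(\Sigma)\le u_g(\Sigma_0).
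$$
\end{lem}
{\bf Proof.} Subtracting a constant from $f$, we assume that $u_f(\Sigma_0)=0$. Let $(f_k)_{k\ge1}$ be dense in the unit ball of $\mathcal C$. For $N\in\mathbb N$, let $\Sigma_N$ minimize
$$
J_N:=u_g+Nu_f^2-\frac1N\sum_{k\ge1}2^{-k}u_{f_k}^2
$$
over the compact set of positive semidefinite matrices of trace one. By scale invariance, it minimizes $J_N$ over all nonzero positive semidefinite matrices. We claim that its rank $r$ is at most two.

Suppose that $r\ge3$, and write $\Sigma_N=\Gamma\Gamma^\top$ with an injective $n\times r$ matrix $\Gamma$. Let $d\theta$ be the uniform probability measure on the unit sphere of $\mathbb R^r$. After multiplying $\Gamma$ on the right by an orthogonal matrix, we may assume that
$$
S:=\int f(\Gamma\theta)\,\theta\theta^\top d\theta
$$
is diagonal. For a small symmetric $r\times r$ matrix $H$, put $\Sigma(H):=\Gamma(I+H)^{-1}\Gamma^\top$. In polar coordinates, for every $h\in\mathcal C$,
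\begin{equation}\label{polar}
u_h(\Sigma(H))=\int h(\Gamma\theta)\rho(H,\theta)\,d\theta,\qquad
\rho(H,\theta):=\frac{\det(I+H)^{1/2}}{(1+\theta^\top H\theta)^{r/2}}.
\end{equation}
Write $\partial_H$ and $\partial_H^2$ for the first and second derivatives at the zero matrix in the direction $H$. Then
\begin{align}
\partial_H\rho&=\tfrac12\left(\tr H-r\,\theta^\top H\theta\right),\label{d1}\\
\partial_H^2\rho&=\tfrac{r(r+2)}4(\theta^\top H\theta)^2-\tfrac12\tr H^2\qquad\text{if }\tr H=0.\label{d2}
\end{align}

Since $r\ge3$, there is a nonzero matrix $D=\operatorname{diag}(\lambda_1,\ldots,\lambda_r)$ with $\tr D=\tr(DS)=0$. Let $\mathcal H$ be the list consisting of $D$ and the matrices
$$
\tfrac12(\lambda_i-\lambda_j)(e_ie_j^\top+e_je_i^\top),\qquad i<j.
$$
Every $H\in\mathcal H$ satisfies $\tr H=\tr(HS)=0$, so $\partial_Hu_f=0$ by (\ref{d1}). Lagrange's identity for the vectors $\theta$ and $D\theta$ gives
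$$
\sum_{H\in\mathcal H}(\theta^\top H\theta)^2
=\Big(\sum_i\lambda_i\theta_i^2\Big)^2+\sum_{i<j}(\lambda_i-\lambda_j)^2\theta_i^2\theta_j^2=\theta^\top D^2\theta .
$$
Since $\sum_{i<j}(\lambda_i-\lambda_j)^2=r\tr D^2$, we also have $\sum_{H\in\mathcal H}\tr H^2=\frac{r+2}2\tr D^2$. By (\ref{d1}) and (\ref{d2}), the operator
$$
L:=\sum_{H\in\mathcal H}\partial_H^2+\frac{r+2}2\,\partial_{D^2}
$$
therefore satisfies $L\rho=0$ for every $\theta$. Thus, for all $h\in\mathcal C$,
$$
Lu_h=0,\qquad L(u_h^2)=2\sum_{H\in\mathcal H}(\partial_Hu_h)^2 .
$$
By (\ref{polar}), the derivatives of $u_{f_k}(\Sigma(H))$ are bounded near $H=0$ uniformly in $k$. We may differentiate term by term and obtain
$$
LJ_N=-\frac2N\sum_{k\ge1}2^{-k}\sum_{H\in\mathcal H}(\partial_Hu_{f_k})^2 .
$$
By Tietze's theorem, some $h\in\mathcal C$ satisfies $h(\Gamma\theta)=\theta^\top D\theta$ for all unit vectors $\theta$. For this $h$ we have $\partial_Du_h\ne0$. By density, $\partial_Du_{f_k}\ne0$ for some $k$, and so $LJ_N<0$. But at a minimum the first derivatives vanish and the second derivatives are nonnegative, so $LJ_N\ge0$. This contradiction proves the claim.

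Finally, $J_N(\Sigma_N)\le J_N(\Sigma_0)$ implies
$$
u_g(\Sigma_N)+Nu_f(\Sigma_N)^2\le u_g(\Sigma_0)+1/N.
$$
Since $u_g$ is bounded, any limit point of $(\Sigma_N)$ has the required properties. \eop

For $0<p<1$, put $b:=\tan(\pi p/2)$ and
\begin{gather*}
m(p):=\frac{2b}{b+\sqrt{1+b^2}}=\frac{2\sin(\pi p/2)}{1+\sin(\pi p/2)},\\
\varepsilon(p):=\min\Big\{1,\frac{2b}{1+b}\Big\}-m(p).
\end{gather*}
Both functions are continuous with values in $(0,1)$, and $m$ is strictly increasing. Let $\omega(x):=\min\{(x-2)_+,1\}$. The function $x-\varepsilon(p)\omega(x)$ is nondecreasing in $x$. The terms involving $\omega$ serve only to obtain strict inequalities.

\begin{lem}\label{lem-plane}
Let $R$ be as in Theorem \ref{thm-2}. Assume that $A,B$ are positive definite and that the covariance matrix of $X$ has rank at most two. If $0<p<1$ and $P(R>1)\ge p$, then
\begin{equation}\label{key}
E[R-\varepsilon(p)\omega(R)]\ge m(p),\qquad E[\log R]\ge\log\sin^2(\pi p/2).
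\end{equation}
\end{lem}
{\bf Proof.} Let $r_0>0$ and $r_1$ be the minimum and maximum of $x^\top Ax/x^\top Bx$ over the nonzero $x$ in the support of $X$. If $r_0\ge1$, then (\ref{key}) is clear. Otherwise $r_0<1<r_1$, and the support is a plane. Diagonalizing the two forms simultaneously on this plane, we get
$$
R=\frac{r_1\xi_1^2+r_0\xi_2^2}{\xi_1^2+\xi_2^2},
$$
where $(\xi_1,\xi_2)$ is a nondegenerate centered Gaussian pair, possibly correlated. Let $Z$ be the positive multiple of $\xi_1/\xi_2$ for which $\{R>1\}=\{|Z|>1\}$. Then $Z$ is Cauchy with some location $x$ and scale $y>0$. As in \cite{Mc96}, we use the complex parameter $z:=x+iy$.

Put $k:=r_0/(1-r_0)$ and
$$
T:=1+\frac{R-1}{1+k(R-1)}=R-\frac{k(R-1)^2}{1+k(R-1)}.
$$
The denominator is at least $1-r_0>0$, so $T\le R$. It thus suffices to prove (\ref{key}) for $T$. Now $T$ is a bounded increasing fractional linear function of $Z^2\in[0,\infty)$ which fixes $0$ and $1$. Hence, for some $a>0$,
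\begin{equation}\label{T}
T=\frac{(1+a^2)Z^2}{Z^2+a^2}.
\end{equation}
The density of $Z$ is the Poisson kernel of the upper half-plane at $z$. This gives the standard formulas
$$
E\left[\frac{a^2}{Z^2+a^2}\right]=\frac{a(a+y)}{|z+ia|^2},\qquad E[\log|Z+ia|]=\log|z+ia|,
$$
the second of which also holds for $a=0$. Therefore
\begin{equation}\label{ET}
E[T]=(1+a^2)\frac{|z|^2+ay}{|z+ia|^2},\qquad e^{E[\log T]}=(1+a^2)\frac{|z|^2}{|z+ia|^2}.
\end{equation}

Let $q:=P(|Z|>1)\in[p,1)$ and $\beta:=\tan(\pi q/2)\ge b$. Taking the cotangent in
$$
\pi(1-q)=\arctan\frac{1-x}y+\arctan\frac{1+x}y,
$$
we find that $|z|^2=1+y(\beta-1/\beta)$. Equivalently, $x^2=(\beta-y)(y+1/\beta)$, so $y\le\beta$. For fixed $a$ and $\beta$, both expressions in (\ref{ET}) are thus quotients of affine functions of $y$. Their denominator equals $1+a^2$ at $y=0$ and $(a+\beta)^2$ at $y=\beta$, so they are monotone on $[0,\beta]$. Evaluating them at the endpoints and using $\beta\ge b$, we obtain
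$$
E[T]\ge\min\Big\{1,\frac{(1+a^2)b}{a+b}\Big\},\qquad
e^{E[\log T]}\ge\min\Big\{1,\frac{(1+a^2)b^2}{(a+b)^2}\Big\}.
$$

Since $(a+b)^2\le(1+a^2)(1+b^2)$, the second bound is at least $b^2/(1+b^2)=\sin^2(\pi p/2)$, as required.

The function $a\mapsto(1+a^2)b/(a+b)$ has its minimum $m(p)$ at $a=\sqrt{1+b^2}-b<1$, and it increases to the right of this point. If $a\le1$, then $T\le2$, so $\omega(T)=0$, and $E[T]\ge m(p)$. If $a>1$, then $E[T]\ge m(p)+\varepsilon(p)$, while $\omega(T)\le1$. In both cases the first inequality in (\ref{key}) follows. \eop

\begin{lem}\label{lem-all}
Let $R$ be any ratio as in Theorem \ref{thm-2}. If $0<p<1$ and $P(R>1)\ge p$, then (\ref{key}) holds.
\end{lem}
{\bf Proof.} First let $A,B$ be positive definite, so that $R(x):=x^\top Ax/x^\top Bx$ belongs to $\mathcal C$. Fix $p'\in(0,p)$. For large $j$, the function $f:=\min\{j(R-1)_+,1\}$ satisfies $E[f(X)]>p'$, and $f\le1_{\{R>1\}}$. Apply Lemma \ref{lem-rank} to this $f$, once with $g=R-\varepsilon(p')\omega(R)$ and once with $g=\log R$. Each time we get a centered Gaussian vector $X'$, with covariance of rank one or two, such that
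$$
P(R(X')>1)>p',\qquad E[g(X')]\le E[g(X)].
$$
Lemma \ref{lem-plane} gives (\ref{key}) with $p'$ in place of $p$. Now let $p'\uparrow p$.

In general, let $R_\delta$ be the ratio formed with $A+\delta I$ and $B+\delta I$. Then $\{R_\delta>1\}=\{R>1\}$, the variable $R_\delta$ lies between $1$ and $R$, and $R_\delta\to R$ as $\delta\downarrow0$. Also $E|\log R|<\infty$, since each of the two forms is integrable and is bounded below by the square of a nondegenerate normal variable. Dominated convergence proves (\ref{key}); its first inequality is trivial if $E[R]=\infty$. \eop

\noindent{\bf Proof of Theorem \ref{thm-2}.}
(i) Put $p:=\frac2\pi\arcsin\frac1{2\kappa-1}$, so that $m(p)=1/\kappa$. The ratio $R':=R/(\kappa E[R])$ has mean $m(p)$. If $P(R'>1)>p$, then Lemma \ref{lem-all} gives $m(p)\ge m(p')$ for some $p'>p$, which is false. If $R$ is unbounded, then $E[\omega(R')]>0$, and the lemma excludes $P(R'>1)=p$ as well.

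(ii) Put $p:=\frac2\pi\arcsin\kappa^{-1/2}$ and $R':=R/(\kappa G)$. Then $E[\log R']=\log\sin^2(\pi p/2)$, and in the same way $P(R'>1)\le p$. Applying this to $1/R$ gives the bound for the lower tail.

To show that the bounds are attained, let $W_1,W_2$ be independent standard normal variables and $b=\tan(\pi p/2)$. Take $Z=bW_1/W_2$ in (\ref{T}), that is,
\begin{equation}\label{ext}
T=\frac{(1+a^2)b^2W_1^2}{b^2W_1^2+a^2W_2^2}.
\end{equation}
Here $z=ib$ and $P(T>1)=p$. In case (i), the choice $a=\sqrt{1+b^2}-b$ gives $E[T]=1/\kappa$ by (\ref{ET}). In case (ii), the choice $a=1/b$ gives $e^{E[\log T]}=1/\kappa$, so $T$ and $1/T$ attain the two bounds. \eop

\noindent{\bf Proof of Theorem \ref{thm-1}.}
Let $\kappa>1$. Since $F_\Sigma$ is unbounded, Theorem \ref{thm-2}(i) shows that
$$
P(F_\Sigma\le\kappa E[F_\Sigma])>\frac2\pi\arccos\frac1{2\kappa-1}.
$$
Take $p,a,b$ as in case (i) above. Let $Y=(W_1,\ldots,W_{d_2})$ and $Y'\in\mathbb R^{d_1}$ be independent standard Gaussian vectors. For $0<\delta\le\min\{a,b\}$, put
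$$
U_\delta:=W_1e_1+\delta Y',\qquad V_\delta:=(bW_1,\,aW_2,\,\delta W_3,\ldots,\delta W_{d_2}).
$$
The covariance matrix of $(U_\delta,V_\delta)$ is positive definite. As $\delta\downarrow0$, the ratio $R_\delta:=|U_\delta|^2/|V_\delta|^2$ converges a.s. to a positive multiple of (\ref{ext}). It is bounded by $2/b^2+2|Y'|^2/|Y|^2$, which is integrable because $d_2\ge3$. So the means converge too. As $T$ has a continuous law,
$$
P(R_\delta\le\kappa E[R_\delta])\to P(T\le1)=\frac2\pi\arccos\frac1{2\kappa-1}.
$$
This proves the formula for $\kappa>1$.

The infimum is nondecreasing in $\kappa$ and tends to $0$ as $\kappa\downarrow1$, so it vanishes for $\kappa\le1$. It is not attained there, since $P(F_\Sigma\le x)>0$ for all $x>0$. Finally, $\frac2\pi\arccos\frac1{2\kappa-1}$ is strictly increasing and equals $1/2$ at $\kappa=(1+\sqrt2)/2$. \eop

\begin{rem}
The centering assumption cannot be dropped from Theorem \ref{thm-2}(i). Let $Y\sim N(\mu,1)$ with $\mu\to\infty$, write $\tau:=\phi(\mu)$, and put
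$$
R:=\frac{Y^2}{Y^2+\tau^2(1-\mu Y)}.
$$
This is a ratio of nonnegative forms in $(Y,1)$, and its denominator is $(1+o(1))(Y^2+\tau^2)$ uniformly in $Y$. Integrating over $|Y|\le\mu\tau$ gives $E[(1-R)_+]\ge(\pi-o(1))\tau^2$. On the other hand,
$$
E[(R-1)_+]\le(1+o(1))\tau^2\mu E[Y^{-1};Y>1/\mu]=(1+o(1))\tau^2 .
$$
Hence $\kappa:=1/E[R]\ge1+2\tau^2$ for large $\mu$, and then $\frac2\pi\arccos\frac1{2\kappa-1}\ge\tau$. But $P(R\le\kappa E[R])=P(Y\le1/\mu)=O(\tau/\mu)$.
\end{rem}

\subsection{Case of independent numerator and denominator}

Lemma \ref{lem-rank} does not preserve independence, so we argue differently. We first solve the problem for a constant numerator (Lemma \ref{lem-ball}). We then show that a random numerator cannot increase the tail probability beyond the larger of $1/2$ and its value for a constant numerator with the same mean (Lemma \ref{lem-num}).

\begin{lem}\label{lem-M}
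The function $M$ is continuous, is strictly increasing on $[0,1]$, and equals $1$ on $[1,\infty)$. Moreover, $0\le M(s)\le\sqrt{2\pi}\,s$.
\end{lem}
{\bf Proof.} As an infimum of increasing affine functions of $s^2$, the function $M$ is nondecreasing and concave in $s^2$. In particular, it is continuous on $(0,\infty)$. Taking $c=s^2$ and using $\phi\le(2\pi)^{-1/2}$ gives $M(s)\le\sqrt{2\pi}\,s$. So $M(0)=0$, and $M$ is continuous at $0$. As $c\to\infty$,
$$
c\left(E\left[\frac{s^2+c}{W^2+c}\right]-1\right)\to s^2-1 .
$$
Hence $M\le1$, and $M(s)<1$ for $s<1$. Jensen's inequality gives $M(s)\ge1$ for $s\ge1$. A nondecreasing concave function is strictly increasing until it reaches its maximum, which proves the remaining claim. \eop

The next lemma compares a noncentral square with a central one, in the spirit of van Zwet's convex transform order \cite{vZ64}.

\begin{lem}\label{lem-tan}
For $a>0$ and $t>0$, there are $\lambda>0$ and $c>0$ such that
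$$
\Delta(x):=P(\lambda W^2+c\le x)-P((W+a)^2\le x)\le0
$$
for all $x$, with equality at $x=t$.
\end{lem}
{\bf Proof.} The density of $(W+a)^2$ is
$$
f_a(x)=(2\pi x)^{-1/2}e^{-(x+a^2)/2}\cosh(a\sqrt x),\qquad x>0.
$$
For any $\lambda>0$ and $c\ge0$, let $\ell(x)$, $x>c$, be the logarithm of the ratio of the density of $\lambda W^2+c$ to $f_a$. Then $\Delta'$ has the sign of $\ell$. The function
$$
2\ell'(x)=1-\frac1\lambda-\frac c{x(x-c)}-\frac{a\tanh(a\sqrt x)}{\sqrt x}
$$
is strictly increasing, so $\ell$ is strictly convex. Define $s>0$ by $\Psi(s)=P((W+a)^2\le t)$. Whenever $\lambda s^2+c=t$, we have
$$
\Delta(t)=0,\qquad \ell(t)=\log\frac{f_0(s^2)}{\lambda f_a(t)}.
$$

First take $c=0$ and $\lambda=t/s^2$. Since $\Delta$ vanishes at $0$, $t$ and $\infty$, Rolle's theorem gives a zero of $\ell$ on each side of $t$. Hence $\ell(t)<0$, which means that $f_0(s^2)/f_a(t)<t/s^2$.

Now take $\lambda:=f_0(s^2)/f_a(t)$ and $c:=t-\lambda s^2>0$. Then $\ell(t)=0$, and Rolle's theorem gives another zero $t'>t$. By strict convexity, $\Delta$ increases on $(c,t)$, decreases on $(t,t')$ and increases on $(t',\infty)$. Since $\Delta(t)=\Delta(\infty)=0$, we get $\Delta\le0$ on $(c,\infty)$. For $x\le c$ the inequality is trivial. \eop

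\begin{lem}\label{lem-ball}
Let $V$ be a Gaussian vector in $\mathbb R^n$ with any mean and covariance, such that $V\ne0$ a.s. Let $s,t>0$. If $P(|V|^2<t)\ge\Psi(s)$, then
$$
t\,E[|V|^{-2}]\ge M(s).
$$
\end{lem}
{\bf Proof.} By scaling, we assume that $t=1$. If $V$ is constant, then $|V|^{-2}>1\ge M(s)$.

Suppose that the covariance has rank one. Then $|V|^2$ has the law of $\sigma^2(W+a)^2+c_0$ with $\sigma>0$, $a\ge0$ and $0\le c_0<1$. By Lemma \ref{lem-tan}, or trivially if $a=0$, there are $\lambda>0$ and $c\ge0$ such that $\lambda(W^2+c)$ is stochastically at least $|V|^2$ and has the same probability of being below $1$. The latter property implies $\lambda(s^2+c)\le1$. Hence
$$
E[|V|^{-2}]\ge E\left[\frac1{\lambda(W^2+c)}\right]\ge E\left[\frac{s^2+c}{W^2+c}\right]\ge M(s),
$$
where the expectations are infinite if $c=0$.

For general $V$, fix $s'\in(0,s)$. Choose $\delta>0$ and a smooth function $f$ with $0\le f\le1_{\{|x|^2+\delta<1\}}$ and $E[f(V)]>\Psi(s')$. Put $g(x):=1/(|x|^2+\delta)$. Let $v_f(\mu,\Sigma)$ and $v_g(\mu,\Sigma)$ be the integrals of $f$ and $g$ with respect to $N(\mu,\Sigma)$. For $N,\eta>0$, the function
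$$
J(\mu,\Sigma):=v_g+N\big(v_f-E[f(V)]\big)^2+\eta\Big(\frac{|\mu|^2}2+\tr\Sigma\Big)
$$
is continuous and tends to infinity with $|\mu|+\tr\Sigma$. So it has a minimizer $(\mu,\Sigma)$ among all means and all positive semidefinite matrices.

Suppose that this $\Sigma$ has rank at least two. Then its range contains a unit vector $e$ orthogonal to $\nabla_\mu v_f$. The parameters $(\mu+xe,\Sigma+yee^\top)$ are admissible for all small real $x,y$. Let $L:=\frac12\partial_x^2-\partial_y$, evaluated at $x=y=0$. The heat equation gives $Lv_f=Lv_g=0$, and $\partial_xv_f=0$ by the choice of $e$. Hence $LJ=-\eta/2<0$, which is impossible at a minimum. So $\Sigma$ has rank at most one.

Comparing with the parameters of $V$, we get $J(\mu,\Sigma)\le E[g(V)]+\eta E[|V|^2]$. This bound does not depend on $N$, so $v_f(\mu,\Sigma)>\Psi(s')$ for large $N$. Let $V'\sim N(\mu,\Sigma)$, and apply the cases already proved to the vector $(V',\sqrt\delta)\in\mathbb R^{n+1}$. This gives
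$$
M(s')\le v_g(\mu,\Sigma)\le E[|V|^{-2}]+\eta E[|V|^2].
$$
Let $\eta\downarrow0$ and then $s'\uparrow s$. \eop

We will use two known facts about a convex function $Q$ of a Gaussian vector. First, by Ehrhard's inequality \cite{Eh83}, the function $x\mapsto\Phi^{-1}(P(Q\le x))$ is concave on the interval where it is finite. Second, $P(Q\le E[Q])\ge1/2$ by Kwapie\'{n}'s theorem \cite{Kw94}.

\begin{lem}\label{lem-num}
For independent nondegenerate Gaussian vectors $U$ and $V$,
$$
P(|V|^2<|U|^2)\le\max\Big\{\frac12,\ P\big(|V|^2\le E[|U|^2]\big)\Big\}.
$$
\end{lem}
{\bf Proof.} Let $K$ be the distribution function of $|V|^2$. It is continuous, and strictly increasing on $(0,\infty)$. Put $t:=E[|U|^2]$, and let $t_0$ be the larger of $t$ and the median of $|V|^2$. Then $\alpha:=\Phi^{-1}(K(t_0))\ge0$. By the concavity of $\Phi^{-1}\circ K$, there is $\beta>0$ such that
$$
K(x)\le\Phi(\alpha+\beta(x-t_0))\le\Phi(\alpha+\beta(x-t)),\qquad x>0.
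$$
Put $\xi:=\beta(|U|^2-t)$ and $j(y):=E[\Phi(y+\xi)]$. By independence,
$$
P(|V|^2<|U|^2)=E[K(|U|^2)]\le j(\alpha).
$$
With $W$ independent of $U$, the variable $\xi-W$ is a convex function of a Gaussian vector and has mean zero. Hence $j(0)=P(\xi-W>0)\le1/2$.

The function $\mathcal I:=\phi\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. By Jensen's inequality,
$$
j'(y)=E[\mathcal I(\Phi(y+\xi))]\le\mathcal I(j(y)),
$$
that is, $(\Phi^{-1}\circ j)'\le1$. Integrating over $[0,\alpha]$ gives $j(\alpha)\le\Phi(\alpha)=K(t_0)$, which is the assertion. \eop

\noindent{\bf Proof of Theorem \ref{thm-3}.}
For $\kappa<1$, the $F$-distributions already give the infimum $0$ (\cite{ZLH24}). Indeed, they converge to $1$ in law as $d_1,d_2\to\infty$, and so do their means.

Let $\kappa>1$, and put $U':=U/\sqrt{\kappa E[R]}$. By independence,
$$
t:=E[|U'|^2]=\frac1{\kappa E[|V|^{-2}]}.
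$$
Define $s>0$ by $P(|V|^2\le t)=\Psi(s)$. Lemma \ref{lem-ball} gives $M(s)\le1/\kappa$, so $s\le s_\kappa$. By Lemma \ref{lem-num} applied to $U'$ and $V$,
\begin{equation}\label{low}
P(R\le\kappa E[R])\ge\min\{1/2,\ 1-\Psi(s_\kappa)\}.
\end{equation}
Letting $\kappa\downarrow1$ extends (\ref{low}) to $\kappa=1$.

For the opposite inequality, let $\kappa\ge1$ and $0<s<s_\kappa$. Put $h(c):=E[1/(W^2+c)]$, and choose $c>0$ with $(s^2+c)h(c)<1/\kappa$. With independent standard normal variables, define the centered vectors
$$
U_n:=n^{-1/2}(W_1',\ldots,W_n'),\qquad V_n:=\big(W,\sqrt{c/n}\,W_1,\ldots,\sqrt{c/n}\,W_n\big).
$$
Then $R_n:=|U_n|^2/|V_n|^2\to1/(W^2+c)$ a.s. For $n\ge5$,
$$
E[|V_n|^{-4}]\le\frac{n^2}{c^2(n-2)(n-4)},
$$
so $E[R_n]=E[|V_n|^{-2}]\to h(c)$ by uniform integrability. Hence
$$
P(R_n\le\kappa E[R_n])\to P\Big(W^2+c\ge\frac1{\kappa h(c)}\Big)\le1-\Psi(s).
$$
Letting $s\uparrow s_\kappa$, we obtain, even among centered vectors,
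\begin{equation}\label{up}
\inf_{U,V}P(R\le\kappa E[R])\le1-\Psi(s_\kappa),\qquad\kappa\ge1.
\end{equation}
The right-hand side is strictly increasing in $\kappa$ and equals $1/2$ at $\kappa_0$. So (\ref{low}) and (\ref{up}) prove the theorem. \eop

\begin{rem}
For $\kappa>\kappa_0$ we have not determined the exact infimum in Theorem \ref{thm-3}. We conjecture that equality holds in (\ref{up}) for all $\kappa\ge1$. For centered $U$ and $V$, Theorem \ref{thm-2}(i), inequality (\ref{up}) and the bound $s_\kappa\ge1/(\sqrt{2\pi}\,\kappa)$ from Lemma \ref{lem-M} show that both sides of (\ref{up}) equal
$$
1-\frac1{\pi\kappa}+o\Big(\frac1\kappa\Big),\qquad\kappa\to\infty .
$$
Thus independence does not improve the constant $1/\pi$ in the far tail.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AGMA26} M. Ahmed, M. Ghazal, M. Mahadi, T. Y. Al-Naffouri, Quadratic forms in Gaussian random variables: theoretical results and applications. arXiv: 2605.09577, 2026.

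\bibitem{BPR23} L. Barabesi, L. Pratelli, P. Rigo, On the Chv\'{a}tal--Janson conjecture. Statist. Probab. Lett., 2023, 194: 109744.

\bibitem{BP08} R. W. Butler, M. S. Paolella, Uniform saddlepoint approximations for ratios of quadratic forms. Bernoulli, 2008, 14: 140--154.

\bibitem{Eh83} A. Ehrhard, Sym\'{e}trisation dans l'espace de Gauss. Math. Scand., 1983, 53: 281--301.

\bibitem{El13} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013, 23: 532--569.

\bibitem{Gu53} J. Gurland, Distribution of quadratic forms and ratios of quadratic forms. Ann. Math. Statist., 1953, 24: 416--427.

\bibitem{HHHL26} R.-S. Hu, Z.-C. Hu, Z. Huang, M.-X. Li, The infimum values of three probability functions for the Laplace distribution and the student's $t$ distribution. arXiv: 2602.06758, 2026.

\bibitem{Ja21} S. Janson, On the probability that a binomial variable is at most its expectation. Statist. Probab. Lett., 2021, 171: 109020.

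\bibitem{Kl18} B. Klartag, Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv: 1702.02315, 2017.

\bibitem{KV25} Y. Kook, S. S. Vempala, The localization method for high-dimensional inequalities. arXiv: 2512.10848, 2025.

\bibitem{Kw94} S. Kwapie\'{n}, A remark on the median and the expectation of convex functions of Gaussian vectors. In: Probability in Banach Spaces 9, Birkh\"{a}user, 1994, 271--272.

\bibitem{LXH23} F.-B. Li, K. Xu, Z.-C. Hu, A study on the Poisson, geometric and Pascal distributions motivated by Chv\'{a}tal's conjecture. Statist. Probab. Lett., 2023, 200: 109871.

\bibitem{LS93} L. Lov\'{a}sz, M. Simonovits, Random walks in a convex body and an improved volume algorithm. Random Structures Algorithms, 1993, 4: 359--412.

\bibitem{Mc96} P. McCullagh, M\"{o}bius transformation and Cauchy parameter estimation. Ann. Statist., 1996, 24: 787--808.

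\bibitem{Su21} P. Sun, Strictly unimodality of the probability that the binomial distribution is more than its expectation. Discrete Appl. Math., 2021, 301: 1--5.

\bibitem{SHS24} P. Sun, Z.-C. Hu, W. Sun, The infimum values of two probability functions for the Gamma distribution. J. Inequal. Appl., 2024, 2024: 5.

\bibitem{SB03} G. J. Sz\'{e}kely, N. K. Bakirov, Extremal probabilities for Gaussian quadratic forms. Probab. Theory Related Fields, 2003, 126: 184--202.

\bibitem{vZ64} W. R. van Zwet, Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam, 1964.

\bibitem{ZLH24} Q.-Q. Zhou, P. Lu, Z.-C. Hu, A study on the $F$-distribution motivated by Chv\'{a}tal's theorem. arXiv preprint, September 2024.

\end{thebibliography}
\end{document}
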